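# Strong Convergence in Countably Many Norms of Regularized Algorithms for the Constrained Convex Minimization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized gradient-projection algorithms converge in the norm of the underlying Hilbert space, but they may diverge in a stronger norm even when the solution is unique and smooth. For solvable convex problems with Lipschitz gradient, we construct implicit and explicit algorithms that converge strongly to a minimizer and eventually lie in every set containing that minimizer, among a prescribed countable family of closed convex sets. Given countably many separable Banach spaces whose unit balls are closed and bounded in the Hilbert space, the algorithms therefore converge in each one that contains the limit. The explicit algorithm projects onto finite intersections of the given sets and has objective error $o(1/n^2)$ after $n$ gradient evaluations. For deterministic first-order methods in a separable Hilbert space, we prove that the countability of the family and the separability of its members are both necessary. An application to the split feasibility problem is given.

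## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed, and convex, and $\operatorname{Proj}_C$ is the metric projection. We study the problem

$$\min_{x\in C} f(x), \tag{1}$$

where $f:H\to\mathbb R$ is convex and $\nabla f$ is $L$-Lipschitzian. The solution set $S$ is assumed to be nonempty, and the minimal value is denoted by $f^*$.

The gradient-projection algorithm

$$u_{n+1}=\operatorname{Proj}_C(I-\gamma\nabla f)u_n \tag{2}$$

converges weakly for $0<\gamma<2/L$, but it need not converge strongly [1, 2]. With $f_\alpha=f+\frac\alpha2\|\cdot\|^2$, a contraction $h$, and a strongly monotone operator $F$, Tian and Gong [3] considered

$$u_{n+1}=\operatorname{Proj}_C\big[s_n\lambda h(u_n)+(I-s_n\mu F)\operatorname{Proj}_C(I-\gamma\nabla f_{\alpha_n})u_n\big]. \tag{3}$$

They obtained strong convergence to the point $x^*\in S$ determined by

$$\langle Gx^*,x-x^*\rangle\ge0\quad\forall x\in S,\qquad G=\mu F-\lambda h. \tag{4}$$

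Later work treats other parameter conditions [4], adaptive parameters [5], and acceleration [6, 7].

These results concern the norm of $H$. In image reconstruction $H$ is typically $L^2$, and convergence in $L^2$ controls neither peak values nor derivatives. If the solution happens to be continuous, or to lie in a Sobolev space, one would like convergence in the corresponding norm. Usually one does not know in advance which of these properties hold. How many stronger norms can one algorithm serve without being told?

The closest results known to us use additional information. Classical Tikhonov regularization and Ivanov's method of quasi-solutions work in a space that is known to contain a solution [8]. Regularization in Hilbert scales tolerates an oversmoothing penalty, under an inequality linking the operator to the scale [9, 10]. Donoho's soft thresholding adapts to many smoothness classes at once, given noisy coefficients of a single target and the noise level [11]. Finite identification of active constraints is usually proved under nondegeneracy [12] or an error bound [13].

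We answer the question with no uniqueness assumption, error bound, or link condition. Call a Banach space $V\subset H$ a *smoothness space* if its closed unit ball $\mathbb B_V$ is closed and bounded in $H$. Every reflexive space continuously embedded in $H$ is of this kind. Spaces with the same elements are identified, since their norms are equivalent. We prove the following.

(i) Given countably many separable smoothness spaces and $\delta>0$, a modification of (3) converges to a solution within $\delta$ of $x^*$, in every one of these spaces that contains the limit. Its objective error after $n$ gradient evaluations is $o(1/n^2)$. It requires projections onto finite intersections of known convex sets (Theorem 10).

(ii) For deterministic first-order methods in a separable $H$, the tolerance $\delta$ cannot be removed. If such a method always converges to $x^*$, then for each smoothness space $V\ne\{0\},H$ it is unbounded in $V$ on some problem whose unique solution lies in $V$ (Theorem 15).

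(iii) In the same setting, a family of smoothness spaces can be served by one always convergent method **if and only if it is countable and its members are separable** (Theorem 17). For example, all Sobolev spaces $H^s$ with rational $s>0$ can be served at once, but no uncountable set of exponents can.

The greedy construction behind (i) adapts the proof of the low basis theorem of Jockusch and Soare [14]. The negative results use a resisting oracle [15] and a version of the locking argument of Blum and Blum [16].

## 2. Preliminaries

**Lemma 1** (see [17]). *Bounded closed convex sets are weakly compact, and lower semicontinuous convex functions are weakly lower semicontinuous. In particular, $\inf_K f>f^*$ whenever $K\subset C$ is bounded, closed, convex, and disjoint from $S$. If $x_k$ converges weakly to $x$ and $\limsup\|x_k\|\le\|x\|$, then $x_k$ converges strongly to $x$.*

**Lemma 2** (see [17]). *Let $\varphi:H\to\mathbb R$ be convex and continuous, and put*

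$$\hat\varphi(x)=\min_{y\in H}\Big\{\varphi(y)+\tfrac12\|x-y\|^2\Big\}. \tag{5}$$

*The minimum is attained at a unique point $p$, and $\nabla\hat\varphi(x)=x-p\in\partial\varphi(p)$. The function $\hat\varphi$ is convex, has a $1$-Lipschitzian gradient, and has the same minimizers as $\varphi$.*

**Lemma 3** (see [3, Theorem 8]). *Let $h:C\to C$ be a $\rho$-contraction with $0<\rho<1$, and let $F:C\to C$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone. Suppose that $0<\mu<2\eta/\kappa^2$, $0<\lambda\rho<\mu(\eta-\mu\kappa^2/2)$, and $0<\gamma<2/L$. If $s_n=1/(n+2)$, $\alpha_n=s_n^2$, and $u_0\in C$, then (3) converges strongly to the solution $x^*$ of (4).*

Fix $x_0\in C$ and $0<\gamma\le1/L$. For a nonempty closed convex set $K\subset C$, let $v_0=w_0=\operatorname{Proj}_Kx_0$ and $t_m=(m+3)/3$. The accelerated gradient-projection steps are

$$\begin{aligned}
b_m&=(1-t_m^{-1})v_m+t_m^{-1}w_m,\\
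v_{m+1}&=\operatorname{Proj}_K(b_m-\gamma\nabla f(b_m)),\\
w_{m+1}&=v_m+t_m(v_{m+1}-v_m).
\end{aligned} \tag{6}$$

Let $A(K,N)$ be the first of $v_1,\dots,v_N$ with the least value of $f$. The next estimate is essentially due to Chambolle and Dossal [18].

**Lemma 4.** *If $K\cap S\neq\emptyset$, then*

$$f(A(K,N))-f^*\le\frac{9\,d(x_0,K\cap S)^2}{\gamma N^2},\qquad f(A(K,N))-f^*=o(N^{-2}). \tag{7}$$

*Proof.* Let $z\in K\cap S$ and $e_m=f(v_m)-f^*\ge0$. By [19, Lemma 2.3],

$$f(v_{m+1})\le f(u)+\frac{\|b_m-u\|^2-\|v_{m+1}-u\|^2}{2\gamma},\qquad u\in K.$$

Taking $u=(1-t_m^{-1})v_m+t_m^{-1}z$ and using convexity, we obtain

$$t_m^2e_{m+1}-t_m(t_m-1)e_m\le\frac{\|w_m-z\|^2-\|w_{m+1}-z\|^2}{2\gamma}.$$

Since $t_0=1$ and $t_{m-1}^2-t_m(t_m-1)=(m+4)/9$, summation gives $\sum_{m\ge1}me_m\le9\|x_0-z\|^2/(2\gamma)$. This yields the first estimate. The second follows from $N^2\min_{1\le m\le N}e_m\le4\sum_{m>N/2}me_m$. $\square$

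We write $\to$ and $\rightharpoonup$ for strong and weak convergence in $H$. Finite sets count as countable, and a segment may be a single point. For a smoothness space $V$ we set $\|x\|_V=\infty$ when $x\notin V$. Then $\|\cdot\|_V$ is convex and weakly lower semicontinuous on $H$.

## 3. Main Results

Let $\mathcal D=(D_1,D_2,\dots)$ be a sequence of closed convex subsets of $H$. We always assume that it includes every closed ball with center $0$ and positive rational radius.

**Definition 5.** We write $x_k\xrightarrow{\mathcal D}\bar x$ if $x_k\to\bar x$ and each $D_i$ that contains $\bar x$ contains $x_k$ for all large $k$.

By a *closed seminorm* we mean a lower semicontinuous seminorm on $H$ that may take the value $\infty$. The norm of a smoothness space is an example.

**Proposition 6.** *For $j\ge1$, let $g_j:H\to(-\infty,\infty]$ be convex and lower semicontinuous, let $p_j$ be a closed seminorm, and let $V_j\subset H$ be separable with respect to $p_j$. There is a sequence $\mathcal D$ for which $x_k\xrightarrow{\mathcal D}\bar x$ implies that*

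(i) *$g_j(x_k)\to g_j(\bar x)$ for every $j$;*

(ii) *$p_j(x_k-\bar x)\to0$ for every $j$ with $\bar x\in V_j$.*

*Proof.* Include in $\mathcal D$ the sets $\{g_j\le r\}$ and $\{x:p_j(x-v)\le r\}$, where $r$ is rational and $v$ runs through a countable $p_j$-dense subset of $V_j$. Sets of the first kind give $\limsup g_j(x_k)\le g_j(\bar x)$, and lower semicontinuity completes (i).

If $\bar x\in V_j$ and $r>0$ is rational, choose one of the listed centers $v$ with $p_j(\bar x-v)\le r$. Then $p_j(x_k-\bar x)\le2r$ for large $k$, which proves (ii). $\square$

Both of our algorithms approximate the following construction. Let $D_0$ be a bounded closed convex set meeting $S$, and put $K_{-1}=C$. Call an index $i\ge0$ *accepted* if $K_{i-1}\cap D_i\cap S\ne\emptyset$, and define

$$K_i=\begin{cases}K_{i-1}\cap D_i,& i\text{ accepted},\\ K_{i-1},&\text{otherwise}.\end{cases} \tag{8}$$

**Lemma 7.** *The set $S\cap\bigcap_iK_i$ consists of one point $\bar x$, and $i$ is accepted if and only if $\bar x\in D_i$. If $f(x_k)\to f^*$ and each $K_i$ contains $x_k$ for all large $k$, then $x_k\xrightarrow{\mathcal D}\bar x$.*

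*Proof.* The sets $S\cap K_i$, $i\ge0$, are nonempty, weakly compact, and decreasing. Let $z$ be any point of their intersection. If $i$ is accepted, then $z\in D_i$. Conversely, if $z\in D_i$, then $z\in K_{i-1}\cap D_i\cap S$, so $i$ is accepted.

Thus all points of the intersection belong to the same balls of rational radius about $0$, and they have the same norm. A nonempty convex subset of a sphere in $H$ is a single point.

The sequence $\{x_k\}$ is bounded. Its weak cluster points lie in $S$ and in every $K_i$, so $x_k\rightharpoonup\bar x$. If $\bar x\in D_i$, then $x_k\in K_i\subset D_i$ for large $k$. Applied to the balls, this gives $\limsup\|x_k\|\le\|\bar x\|$, and Lemma 1 yields $x_k\to\bar x$. $\square$

We begin with the implicit algorithm. Let $\chi_i$ equal $0$ on $D_i$ and $1$ elsewhere. For $\delta>0$ define

$$\Omega(x)=\Big\lceil\frac{\|x\|^2}{\delta^2}\Big\rceil+\sum_{i=1}^\infty3^{-i}\chi_i(x), \tag{9}$$

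and for $\alpha>0$ choose

$$x_\alpha\in\operatorname*{argmin}_{x\in C}\,\{f(x)+\alpha\Omega(x)\}. \tag{10}$$

The penalty $\Omega$ is not convex. However, it is finite, coercive, and weakly lower semicontinuous, so $x_\alpha$ exists.

Let $x^\dagger=\operatorname{Proj}_S0$ and $m=\lceil\|x^\dagger\|^2/\delta^2\rceil$. In Proposition 8 and Theorem 9, $\bar x$ denotes the point of Lemma 7 for $D_0=\{x:\|x\|^2\le m\delta^2\}$.

**Proposition 8.** *We have $\|\bar x-x^\dagger\|<\delta$. If $x_k\in C$, $f(x_k)\to f^*$, and $\limsup\Omega(x_k)\le\Omega(\bar x)$, then $x_k\xrightarrow{\mathcal D}\bar x$.*

*Proof.* Since $(m-1)\delta^2<\|x^\dagger\|^2\le\|\bar x\|^2\le m\delta^2$, the projection inequality gives

$$\|\bar x-x^\dagger\|^2\le\|\bar x\|^2-\|x^\dagger\|^2<\delta^2.$$

As $\Omega(\bar x)\le m+\frac12$, we have $x_k\in K_0$ for large $k$. The set $\{x\in C:\|x\|^2\le(m-1)\delta^2\}$ misses $S$, so by Lemma 1 it contains $x_k$ for only finitely many $k$. Hence the first term of (9) equals $m$ at $\bar x$, and at $x_k$ for large $k$.

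We show by induction on $i\ge1$ that $\chi_i(x_k)=\chi_i(\bar x)$ for large $k$. Suppose that this holds for all smaller indices, so that $x_k\in K_{i-1}$ eventually.

If $\bar x\notin D_i$, then $K_{i-1}\cap D_i$ misses $S$, and Lemma 1 gives $x_k\notin D_i$ eventually. If $\bar x\in D_i$, every large $k$ with $x_k\notin D_i$ satisfies

$$\Omega(x_k)-\Omega(\bar x)\ge3^{-i}-\sum_{j>i}3^{-j}=\tfrac12\,3^{-i}.$$

This can happen only finitely often. The induction is complete, and Lemma 7 applies. $\square$

**Theorem 9.** *Let $x_\alpha$ be given by (10). Then $x_\alpha\xrightarrow{\mathcal D}\bar x$ as $\alpha\to0$, where $\bar x\in S$ and $\|\bar x-x^\dagger\|<\delta$.*

*Proof.* From $f(x_\alpha)+\alpha\Omega(x_\alpha)\le f^*+\alpha\Omega(\bar x)$ we get $\Omega(x_\alpha)\le\Omega(\bar x)$ and $f(x_\alpha)\to f^*$. Apply Proposition 8 along any sequence $\alpha_k\to0$. $\square$

We turn to the explicit algorithm, in which every subproblem is convex. Let $\{u_k\}$ be generated by (3), put $c_0=u_0$, and fix $\delta>0$. Stage $k\ge1$ consists of three steps.

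*Step 1.* Put $c_k=c_{k-1}$ if $\|u_k-c_{k-1}\|\le\delta/2$, and $c_k=u_k$ otherwise. In this stage, let $D_0$ be the closed ball with center $c_k$ and radius $\delta/2$.

*Step 2.* Compute $y_k=A(C,2^k)$, and initialize $K:=C$ and $x_k:=y_k$.

*Step 3.* For $i=0,1,\dots,k$ in turn, if $K\cap D_i\ne\emptyset$, compute $v=A(K\cap D_i,2^{k-i})$. If

$$f(v)\le f(y_k)+\frac{\delta^2}{\gamma(i+1)4^k}, \tag{11}$$

then update $K:=K\cap D_i$ and $x_k:=v$.

The output of the stage is the final value of $x_k$.

**Theorem 10.** *Assume the hypotheses of Lemma 3, with $0<\gamma\le1/L$. For every $\mathcal D$ and $\delta>0$, the outputs $x_k$ lie in $C$, and there is $\bar x\in S$ such that*

$$x_k\xrightarrow{\mathcal D}\bar x,\qquad\|\bar x-x^*\|\le\delta. \tag{12}$$

*The first $k$ stages use at most $6\cdot2^k$ evaluations of each of $\nabla f$ and $f$, and*

$$f(x_k)-f^*\le\frac{9\,d(x_0,S)^2+\delta^2}{\gamma4^k},\qquad f(x_k)-f^*=o(4^{-k}). \tag{13}$$

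*Proof.* Stage $k$ uses at most $1+2^k+\sum_{i=0}^k2^{k-i}=3\cdot2^k$ evaluations of each kind. The relation $x_k\in K\subset C$ holds throughout the stage. Lemma 4 and (11) give the first estimate in (13).

Since $\{u_k\}$ is Cauchy, its terms beyond some index are within $\delta/2$ of each other. Beyond that index $c_k$ changes at most once. Thus $c_k=c$ for large $k$, and $\|x^*-c\|\le\delta/2$. Let $D_0$ be this final ball, and let $K_i$ and $\bar x$ be given by (8) and Lemma 7. Both $\bar x$ and $x^*$ lie in $D_0$, so $\|\bar x-x^*\|\le\delta$.

We claim that, for each fixed $i$ and all large $k$, the set $K$ equals $K_i$ after index $i$ has been processed. Inductively, it equals $K_{i-1}$ just before. Put $K'=K_{i-1}\cap D_i$, which does not depend on $k$.

If $K'$ meets $S$, Lemma 4 gives $f(v)-f^*=o(4^{-k})$. Since $f(y_k)\ge f^*$, test (11) succeeds for large $k$.

If $K'$ misses $S$, then $i\ge1$ and $K'$ is bounded. Either $K'$ is empty and is skipped, or $f(v)\ge\inf_{K'}f>f^*$. In the latter case (11) fails for large $k$, because its right side tends to $f^*$. This proves the claim.

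Later updates only shrink $K$, so $x_k\in K_i$ for large $k$. Lemma 7 now gives (12). Finally, for every accepted index $i$ and all large $k$, the last update in stage $k$ occurs at an index at least $i$. Hence

$$f(x_k)\le f(y_k)+\frac{\delta^2}{\gamma(i+1)4^k}.$$

Infinitely many of the balls contain $\bar x$, so there are arbitrarily large accepted indices. Since $f(y_k)-f^*=o(4^{-k})$, the second estimate in (13) follows. $\square$

**Remark 11.** With $\mathcal D$ from Proposition 6, we obtain convergence in $p_j$ whenever all solutions within $\delta$ of $x^*$ belong to $V_j$. If the solution is unique, then $\bar x=x^*$. The count in Theorem 10 does not include the cost of testing the intersections for emptiness or of projecting onto them. No rate in the stronger norms is asserted.

We next determine what any algorithm can achieve. For the rest of this section $H$ is separable, $C=H$, and $L=1$. A *problem* is a convex function on $H$ that has a minimizer and a $1$-Lipschitzian gradient.

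**Definition 12.** A *method* chooses points $q_1,q_2,\dots$ and receives the answers $(f(q_n),\nabla f(q_n))$. The point $q_n$ is an arbitrary function of the first $n-1$ answers, and the output $x_n\in H$ is an arbitrary function of the first $n$ answers.

The method is *convergent* if its outputs converge weakly to a minimizer on every problem. For a smoothness space $V$, it is *$V$-stable* if $\limsup\|x_n\|_V<\infty$ on every problem whose minimizer is unique and belongs to $V$.

Fix a countable dense subset of $H$. A *capsule* is a set $\{x:d(x,[a,b])\le r\}$, where $a,b$ belong to this subset and $r>0$ is rational. A *code* is a nonempty finite or infinite sequence $\sigma=(E_1,E_2,\dots)$ of capsules whose intersection $S_\sigma$ is nonempty. By Lemma 1, the union of a sequence of codes, each extending the previous one, is again a code. For finite $\sigma$, let $U_\sigma$ be the interior of $S_\sigma$, which is convex. Put

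$$\varphi_\sigma(y)=\sup_k2^{-k}d(y,E_k)^2,\qquad f_\sigma=\hat\varphi_\sigma. \tag{14}$$

The function $\varphi_\sigma$ is convex and satisfies $0\le\varphi_\sigma\le\frac12d(\cdot,S_\sigma)^2$, so it is continuous. By Lemma 2, $f_\sigma$ is a problem with solution set $S_\sigma$.

Now fix a method. Let $X$ and $Y$ be the sets of all its queries and outputs, respectively, on the problems $f_\sigma$ with $\sigma$ finite. Both sets are countable. We say that a finite code $\tau$ *fixes* $x_n=y$ if the $n$th output is $y$ for every code extending $\tau$, including $\tau$ itself.

**Lemma 13.** *Let $\sigma$ be a finite code, and let $J\subset U_\sigma\setminus X$ be a segment. There is a problem with solution set $J$ whose outputs $y_n$ lie in $Y$ and have the following property: for each $n$, some finite extension $\tau$ of $\sigma$ with $J\subset U_\tau$ fixes $x_n=y_n$.*

We call such a sequence $\{y_n\}$ a *run* for $(\sigma,J)$.

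*Proof.* Extend $\sigma$ to an infinite code $\omega=(E_k)$ such that $S_\omega=J$ and $J$ lies in the interior of every $E_k$. Let $R=\sup_{x\in E_1}\|x\|$.

Take $q\notin J$, and let $p$ attain the minimum defining $f_\omega(q)$. If $p\in J$, then $0\le\varphi_\omega\le\frac12\|\cdot-p\|^2$. This gives $\partial\varphi_\omega(p)=\{0\}$ and $q=p$, which is impossible. Hence $\varphi_\omega(p)>0$, and for some $m$,

$$2^{-m}(\|y\|+R)^2<\varphi_\omega(y)\quad\text{for all }y\text{ near }p. \tag{15}$$

Let $\omega'$ be any code beginning with $E_1,\dots,E_m$. All its capsules meet $E_1$, so its terms in (14) with $k>m$ are bounded by the left side of (15). Consequently $\varphi_{\omega'}=\varphi_\omega$ near $p$. By convexity, $p$ also attains the minimum defining $f_{\omega'}(q)$. Thus a finite initial part of $\omega$ determines the answer at $q$.

Suppose that a finite initial part of $\omega$ determines the first $n-1$ answers. The $n$th query is then also made on that finite code. It therefore belongs to $X$ and lies outside $J$, so a longer initial part determines the $n$th answer. By induction, the outputs on $f_\omega$ have the stated properties. $\square$

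**Lemma 14.** *If the method is $V$-stable, there are a finite code $\sigma$ with $U_\sigma\cap\mathbb B_V\ne\emptyset$ and an integer $M\ge1$ with the following property. Whenever $\sigma'$ is a finite extension of $\sigma$ and $J\subset U_{\sigma'}\setminus X$ is a segment meeting $\mathbb B_V$, every run for $(\sigma',J)$ satisfies*

$$\|y_n\|_V\le M,\qquad n\ge M. \tag{16}$$

We call $(\sigma,M)$ a *lock* for $V$.

*Proof.* Suppose that there is no lock. Start with a finite code $\sigma_0$ such that $U_{\sigma_0}$ meets $\mathbb B_V$.

Given such a code $\sigma_{M-1}$, the pair $(\sigma_{M-1},M)$ is not a lock. So there is a finite extension $\tau$, with a point $z_M\in U_\tau\cap\mathbb B_V$, that fixes an output of index at least $M$ and of $V$-norm greater than $M$. Form $\sigma_M$ by appending to $\tau$ a capsule of diameter less than $1/M$ with $z_M$ in its interior.

Since $z_l\in S_{\sigma_M}$ for $l\ge M$, the points $z_M$ converge in $H$ to some $z\in\mathbb B_V$. The union of the codes $\sigma_M$ defines a problem with unique solution $z$ on which $\limsup\|x_n\|_V=\infty$. This contradicts stability. $\square$

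We shall repeatedly use the following observation. Let $\Pi$ be an affine subspace, not necessarily closed, and let $a\notin\Pi\cup X$. A line through $a$ meets $\Pi$ at most once. Therefore

$$\begin{aligned}
&[a,b]\cap\Pi=\{b\}&&\text{for all }b\in\Pi,\\
&[a,b]\cap X=\emptyset&&\text{for all but countably many }b\in\Pi.
\end{aligned} \tag{17}$$

**Theorem 15.** *Let $H$ be separable, let $G:H\to H$ be Lipschitzian and strongly monotone, and let $V\ne\{0\},H$ be a smoothness space. No $V$-stable method converges weakly to the solution of (4) on every problem.*

*Proof.* Take a $V$-stable method and a lock $(\sigma,M)$. The set $U_\sigma\cap\mathbb B_V$ is uncountable, and $G$ has at most one zero. Choose $z\in U_\sigma\cap\mathbb B_V$ with $z\notin X$ and $Gz\ne0$.

If $Gz\in V$, choose $v\notin V$; otherwise choose $v\in V\setminus\{0\}$. In both cases $v$ and $Gz$ are linearly independent, and

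$$b=z-\varepsilon Gz+tv\notin V\qquad(\varepsilon,t>0).$$

Fix a small $\varepsilon>0$. For all sufficiently small $t>0$ we have $b\in U_\sigma$ and $\langle Gb,z-b\rangle>0$. The line $z-\varepsilon Gz+\mathbb Rv$ misses $z$, so by (17) we can also arrange that $J=[z,b]$ misses $X$.

For $S=J$, the solution of (4) is $b$. By (16), a run for $(\sigma,J)$ eventually stays in the weakly closed set $M\mathbb B_V$, which does not contain $b$. $\square$

The next theorem applies no matter which minimizer the method selects.

**Theorem 16.** *Let $H$ be separable. A convergent method is $V$-stable for only countably many smoothness spaces $V$.*

*Proof.* We disregard the zero space. Recall that removing a countable set from a convex set with more than one point leaves a dense subset.

*Step 1: each space for which the method is stable receives a label from a countable set.*

Let $(\sigma,M)$ be a lock for $V$. Applying (16) and convergence to one-point segments, we obtain

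$$U_\sigma\cap\mathbb B_V\ \subset\ \text{the weak closure of }Y\cap M\mathbb B_V. \tag{18}$$

Let $Y'$ be the countable set of rational linear combinations of elements of $Y$, and let $Z$ be the closure of $Y'\cap\mathbb B_V$ in $H$. Then $Z$ is closed, convex, symmetric, and contained in $\mathbb B_V$.

The left side of (18) contains a ball $z+r\mathbb B_V$ with $r>0$, and the right side lies in $MZ$. By symmetry and convexity, $r\mathbb B_V\subset MZ$. So $Z$ is the unit ball of an equivalent norm on $V$, and we use this norm from now on. Stability is unaffected, and $Y'\cap\mathbb B_V$ is now dense in $\mathbb B_V$ for the norm of $H$.

Choose a lock $(\sigma,M)$ for the new norm; (18) holds for it as well. Take a point of $Y'\cap\mathbb B_V\cap U_\sigma$ and multiply it by a rational number slightly below $1$. This gives $z_0\in Y'$ and a rational $r\in(0,1)$ such that

$$W_V:=z_0+r\mathbb B_V\subset U_\sigma\cap\mathbb B_V. \tag{19}$$

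Give $V$ the label $(\sigma,M,z_0,r)$. There are countably many labels, so it suffices to show that the family $\mathcal F$ of spaces with a given label is countable. Put $\Lambda=M/r>1$.

*Step 2: the family $\mathcal F$ is totally ordered by inclusion, and*

$$\|\cdot\|_{V'}\le\Lambda\|\cdot\|_V\quad\text{whenever }V,V'\in\mathcal F,\ V\subset V'. \tag{20}$$

Let $V,V'\in\mathcal F$ with $V'\not\subset V$. Moving from $z_0$ in a direction belonging to $V'\setminus V$, we find $a\in W_{V'}\setminus(V\cup X)$. By (17), the segment $[a,b]$ lies in $U_\sigma\setminus X$ for all but countably many $b\in W_V$.

Such a segment meets both unit balls. Hence the weak limit of a run for $(\sigma,[a,b])$ belongs to

$$[a,b]\cap M\mathbb B_V\cap M\mathbb B_{V'}.$$

As $[a,b]\cap V=\{b\}$, this limit is $b$. By density and closedness, $W_V\subset M\mathbb B_{V'}$, and so $r\mathbb B_V\subset M\mathbb B_{V'}$. In particular $V\subset V'$. Both assertions follow, the case $V=V'$ of (20) being trivial.

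*Step 3: the family $\mathcal F$ contains no infinite chain $V_1\subsetneq V_2\subsetneq\cdots$.*

Suppose that it does. Put $V_0=\{0\}$ and choose $v_k\in V_k\setminus V_{k-1}$ with $\|v_k\|_{V_k}=1$. We shall define

$$z_1=z_0+t_1v_1,\qquad z_{k+1}=z_{k-1}+t_{k+1}v_{k+1}\quad(k\ge1), \tag{21}$$

with $0<t_k\le2^{-k}r/\Lambda$. By (20), this guarantees $z_k\in W_{V_k}$.

Choose $t_1$ so that $z_1\notin X$, and put $e=z_1-z_0$ and $\sigma_0=\sigma$. We also require $\|t_{k+1}v_{k+1}\|\le2^{-k}\|e\|/8$ for $k\ge1$. Then $z_k$ is within $\|e\|/8$ of $z_0$ for even $k$, and within $\|e\|/8$ of $z_1$ for odd $k$.

Assume that $z_{k-1}$, $z_k$, and a finite extension $\sigma_{k-1}$ of $\sigma$ have been chosen, with $[z_{k-1},z_k]\subset U_{\sigma_{k-1}}$ and $z_k\notin X$. The line $z_{k-1}+\mathbb Rv_{k+1}$ meets $V_k$ only at $z_{k-1}$, so it misses $z_k$. By (17), there are arbitrarily small $t_{k+1}>0$ for which

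$$J_k=[z_k,z_{k+1}]\subset U_{\sigma_{k-1}}\setminus X.$$

Fix one that satisfies the bounds above. We have $J_k\cap V_k=\{z_k\}$ and $z_k\in\mathbb B_{V_k}$. By (16), a run for $(\sigma_{k-1},J_k)$ must therefore converge weakly to $z_k$. Hence some finite extension $\sigma_k$ of $\sigma_{k-1}$, with $J_k\subset U_{\sigma_k}$, fixes an output such that

$$n_k\ge k,\qquad|\langle x_{n_k}-z_k,e\rangle|\le\|e\|^2/8. \tag{22}$$

Since $z_{k+1}\in J_k$ does not belong to $X$, the induction continues.

On the problem defined by the union of the codes $\sigma_k$, all the inequalities (22) hold. Thus $\langle x_{n_k}-z_0,e\rangle$ is at most $\|e\|^2/4$ for even $k$ and at least $3\|e\|^2/4$ for odd $k$. The outputs do not converge weakly, which is a contradiction.

*Step 4: the family $\mathcal F$ is countable.*

Let $V\in\mathcal F$ be different from the least element of $\mathcal F$, if there is one. By Steps 2 and 3, there is a largest $V^-\in\mathcal F$ strictly contained in $V$. We claim that some $y_V\in Y$ satisfies

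$$\|y_V\|_V\le M,\qquad\|y_V\|_{V^-}>\Lambda M. \tag{23}$$

Otherwise (18) and (19) would give $W_V\subset\Lambda M\mathbb B_{V^-}$, and hence $V\subset V^-$.

If $V\subsetneq V'$ are two such spaces, then $V\subset(V')^-$. By (20), $\|y_V\|_{(V')^-}\le\Lambda M$, so (23) shows that $y_V\ne y_{V'}$. Therefore $V\mapsto y_V$ is an injection into the countable set $Y$. $\square$

**Theorem 17.** *Let $H$ be separable, and let $\mathcal V$ be any family of smoothness spaces. The following are equivalent.*

(a) *Some method converges strongly to a minimizer on every problem, and converges in the norm of every $V\in\mathcal V$ that contains its limit.*

(b) *Some convergent method has the following property for every $V\in\mathcal V$: it converges in $V$ whenever the minimizer is unique and belongs to $V$.*

(c) *The family $\mathcal V$ is countable, and each of its members is separable.*

*Proof.* Assume (c), and take $\mathcal D$ from Proposition 6. Apply Theorem 10 with $F=I$, $h=0$, $\mu=\gamma=1$, and $\lambda=\rho=1/2$. After each query, output the result of the last completed stage, or $x_0$ if there is none. This method satisfies (a). Clearly (a) implies (b).

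Assume (b). The method is $V$-stable for each $V\in\mathcal V$, so $\mathcal V$ is countable by Theorem 16. By Lemma 13, applied to a one-point segment, every $z\in V\setminus X$ is a limit in $V$ of elements of $Y\cap V$. Hence the countable set $(X\cup Y)\cap V$ is dense in $V$. $\square$

In $H=L^2(\mathbb T^d)$, the spaces $H^s(\mathbb T^d)$ with $s>0$ are distinct separable smoothness spaces. A set of exponents can therefore be served by one convergent method exactly when it is countable. Taking the rational exponents gives convergence in $H^t$ for all $0\le t<s$ whenever the limit is in $H^s$. No convergent method also attains the endpoint $t=s$ for every real $s>0$.

## 4. An Application

Let $H$ and $H_2$ be Hilbert spaces, let $C\subset H$ and $Q\subset H_2$ be nonempty closed convex sets, and let $B:H\to H_2$ be a nonzero bounded linear operator. The split feasibility problem of Censor and Elfving [20] asks for

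$$x\in C\quad\text{with}\quad Bx\in Q. \tag{24}$$

When it is consistent, its solutions are those of (1) with

$$f(x)=\tfrac12d(Bx,Q)^2,\qquad\nabla f=B^*(I-\operatorname{Proj}_Q)B,\qquad L=\|B\|^2; \tag{25}$$

see [21].

We also allow inexact data. Let $B_\varepsilon$ be a bounded linear operator with $\|B_\varepsilon-B\|\le\varepsilon$, and let $Q_\varepsilon$ be a closed convex set within Hausdorff distance $\varepsilon$ of $Q$. Choose

$$x^\varepsilon\in\operatorname*{argmin}_{x\in C}\Big\{\tfrac12d(B_\varepsilon x,Q_\varepsilon)^2+\alpha(\varepsilon)\Omega(x)\Big\}. \tag{26}$$

**Theorem 18.** *Suppose that (24) has a solution, and fix $\mathcal D$ and $\delta>0$.*

(i) *Under the parameter conditions of Theorem 10, the explicit algorithm applied to (25) satisfies $x_k\xrightarrow{\mathcal D}\bar x$ for a solution $\bar x$ of (24), and $d(Bx_k,Q)=o(2^{-k})$.*

(ii) *If $\alpha(\varepsilon)>0$, $\alpha(\varepsilon)\to0$, and $\varepsilon^2/\alpha(\varepsilon)\to0$, then $x^\varepsilon\xrightarrow{\mathcal D}\bar x$ as $\varepsilon\to0$, where $\bar x$ is the solution in Theorem 9.*

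*Proof.* Part (i) is Theorem 10. For (ii), we have

$$|d(B_\varepsilon x,Q_\varepsilon)-d(Bx,Q)|\le\varepsilon(1+\|x\|). \tag{27}$$

Comparing $x^\varepsilon$ with $\bar x$ in (26) gives

$$\tfrac12d(B_\varepsilon x^\varepsilon,Q_\varepsilon)^2+\alpha(\varepsilon)\Omega(x^\varepsilon)\le\tfrac12\varepsilon^2(1+\|\bar x\|)^2+\alpha(\varepsilon)\Omega(\bar x).$$

Thus $\limsup\Omega(x^\varepsilon)\le\Omega(\bar x)$, the points $x^\varepsilon$ are bounded as $\varepsilon\to0$, and $d(B_\varepsilon x^\varepsilon,Q_\varepsilon)\to0$. By (27), $f(x^\varepsilon)\to0$. Proposition 8 completes the proof. $\square$

For instance, let $H=L^2(\mathcal O)$, where $\mathcal O\subset\mathbb R^d$ is bounded and open. The norms of $W^{m,p}(\mathcal O)$ with $1<p\le\infty$ are closed seminorms on $H$. The space $W^{m,p}\cap H$ is separable in its Sobolev norm for $p<\infty$, and $C^m(\overline{\mathcal O})$ is separable in the norm of $W^{m,\infty}$. By Proposition 6, one choice of $\mathcal D$, independent of $B$, $C$, and $Q$, gives all of the following in Theorem 18, for every integer $m\ge0$:

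(a) convergence in $W^{m,p}$ if $\bar x\in W^{m,p}$ and $p\in(1,\infty)$ is rational;

(b) convergence in $W^{m,\infty}$ if $\bar x\in C^m(\overline{\mathcal O})$;

(c) convergence of the total variations to the total variation of $\bar x$.

## 5. Examples

Let $H=C=\ell^2$, with standard basis $\{e_j\}$, and let $h^s=\{x:\sum_jj^{2s}x(j)^2<\infty\}$. The first example compares (10) with ordinary Tikhonov regularization on a well-posed linear system.

**Example 19.** Let $b(j)=1/(\sqrt j\log(j+1))$, so that $b\in\ell^2$ but $b\notin h^s$ for every $s>0$. Take $Bx=(x,\langle b,x\rangle)\in\ell^2\times\mathbb R$ and $Q=\{Be_1\}$. The function (25) is strongly convex, and its unique minimizer is $e_1$. Solving the optimality condition shows that the minimizer of $f+\frac\alpha2\|\cdot\|^2$ is

$$\frac1{1+\alpha}\Big(e_1+\frac{\alpha\,b(1)}{1+\alpha+\|b\|^2}\,b\Big). \tag{28}$$

For every $\alpha>0$, this point lies in none of the spaces $h^s$, $s>0$.

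Now include the subspaces $\operatorname{span}\{e_1,\dots,e_j\}$, $j\ge1$, in $\mathcal D$. By Theorems 9 and 10, the outputs of both algorithms are eventually multiples of $e_1$. They therefore converge to $e_1$ in every $h^s$.

The second example shows that Theorem 16 needs convergence on problems with several solutions. It uses coordinatewise shrinkage, as in [11].

**Example 20.** Query a dense sequence $\{q_i\}$, and put

$$P_n=\{z:\langle\nabla f(q_i),z-q_i\rangle\le0\ \text{ for }i\le n\}.$$

By monotonicity, $S\subset P_n$. If $z\in\bigcap_nP_n$, the defining inequality extends to all $q\in H$. Taking $q=z-t\nabla f(z)$ and letting $t\downarrow0$ gives $\nabla f(z)=0$. Hence $\bigcap_nP_n=S$.

Let $R_n$ be the least positive integer for which $T_n=\{z\in P_n:\|z\|\le R_n\}$ is nonempty. For $j\le n$, let $x_n(j)$ be the number of least absolute value in the compact interval $\{z(j):z\in T_n\}$. For $j>n$, put $x_n(j)=0$.

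Suppose that $S=\{x^*\}$. The integers $R_n$ are nondecreasing and bounded, so they are eventually constant. From then on the weakly compact sets $T_n$ decrease to $\{x^*\}$. Consequently $|x_n(j)|\le|x^*(j)|$ for all $j$ and all large $n$, and $x_n(j)\to x^*(j)$ for each $j$. By dominated convergence, $x_n\to x^*$ in $h^s$ for every real $s>0$ such that $x^*\in h^s$.

This method is stable for uncountably many spaces. By Theorem 16, every method that agrees with it on uniquely solvable problems must fail to converge, even weakly, to a minimizer of some other problem.
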